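# The Exact Depth of Identification Formulas for Conditional Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nested divisions are needed to express a conditional causal effect through the observational density, when the graph is known up to a maximally oriented partially directed acyclic graph (MPDAG) and any of its variables may be hidden. We give three results: a graphical criterion that determines this number exactly for every graph and every effect, a polynomial-time test and an explicit formula for non-fractional identification when nothing is hidden, and a proof that the general problem is PSPACE-complete. The lower bounds apply to all expressions, including those that use subtraction or many copies of a variable.

## 1 Introduction

A researcher who finds that an effect is identifiable must still estimate it, and the difficulty depends on the formula at hand. For example, what does a training program do to earnings? With measured confounders, one may average a regression. What are earnings under the program among those who go on to earn a certificate? Now the formula may be a ratio of two averages, and with hidden confounders such ratios can appear inside further averages and ratios. We ask how much of this nesting is forced by the graph.

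Our setting is a causal graph known up to an MPDAG (Meek, 1995), in which some nodes may be hidden. It includes both fully observed MPDAGs and directed acyclic graphs (DAGs) with hidden variables.

Whether a formula exists is well understood. Complete algorithms are available for DAGs with hidden variables (Tian and Pearl, 2003; Huang and Valtorta, 2006; Shpitser and Pearl, 2006a,b) and for MPDAGs (Perković, 2020; LaPlante and Perković, 2025). Our starting point is the last of these works. It gives an integral of a product of conditional densities when the conditioning set is unaffected by treatment. For general conditioning sets its algorithm returns a fraction, and its Examples 7 and 8 contrast non-fractional and fractional forms. It does not say when the fraction is unavoidable.

Other research examines the formulas themselves. Tikka and Karvanen (2017) simplify the output of the ID algorithm. Closest to our question, Lodato et al. (2026) trace where that algorithm creates ratios and bound their nesting. Dechter et al. (2024) study the cost of evaluating nested ratios, and Bhattacharya et al. (2022) and Guo et al. (2025) construct estimators for them. Freni et al. (2026) ask whether a proposed formula is valid. Each of these works starts from a given formula or algorithm. None determines the best formula for a given graph.

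We determine the least nesting depth over all formulas. Our main result (Theorem 5) is a necessary and sufficient graphical criterion for depth at most $k$, for every $k$ and every conditional effect. Its proof constructs an optimal formula. We then settle when an effect in a fully observed MPDAG has a non-fractional form (Theorem 6). Finally, we show that deciding the depth is PSPACE-complete (Theorem 7), although identifiability in a DAG with hidden variables is decidable in polynomial time.

Section 2 sets up notation, and Sections 3–5 present the three results. Section 6 discusses their scope. The longer proofs are in the appendices.

## 2 Preliminaries

**Graphs.** Bold capitals denote node sets and lower-case letters denote values. An MPDAG $\mathcal G$ on $\mathbf V$ represents a set $[\mathcal G]$ of Markov equivalent DAGs. Every DAG is an MPDAG. We split $\mathbf V$ into observed nodes $\mathbf O$ and hidden nodes $\mathbf H$, and put $n=|\mathbf O|$.

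**Models.** A *model* consists of nonempty finite state spaces and a positive density $f(\mathbf v)$ that factorizes according to the DAGs in $[\mathcal G]$. Sums are written as integrals. Restricting to finite state spaces only strengthens our lower bounds. The formulas we construct rest on identities that also hold for positive continuous densities.

**Effects.** Fix disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf O$ with $\mathbf Y\neq\emptyset$, and let $\theta=f(\mathbf y\mid do(\mathbf x),\mathbf z)$. We assume that all DAGs in $[\mathcal G]$ give $\theta$ the same value in each model, since otherwise no formula can exist. This is identifiability from $f(\mathbf v)$, the problem solved by LaPlante and Perković (2025). We may therefore fix any $\mathcal D\in[\mathcal G]$ and compute $\theta$ in $\mathcal D$.

**Expressions and Depth.** Each observed node has an unlimited supply of variables. An *expression* is built from real constants and terms $f(\mathbf o)$ by addition, multiplication, integration over a variable, and reciprocals. Its *depth* is the largest number of nested reciprocals. Marginals have depth 0. Conditional densities and the adjustment and front-door formulas have depth 1.

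An expression *identifies* $\theta$ if its free variables are among $\mathbf x,\mathbf y,\mathbf z$ and, in every model, no denominator vanishes and its value is $\theta$. The least depth of such an expression is $\operatorname{depth}(\theta)$, which is infinite if none exists. If the value of an expression $E$ does not depend on a free variable $w$, we can *average out* $w$ by forming $\int Ef(w)\,dw$. This does not change the depth.

**Latent Projection and Districts.** For $\mathbf A\subseteq\mathbf O$, let $\mathbf A^+$ consist of $\mathbf A$ and all hidden nodes that have a directed path in $\mathcal D$ to $\mathbf A$ with hidden interior. For distinct observed nodes, write $U\to W$ if $\mathcal D$ has a directed path from $U$ to $W$ with hidden interior. Write $U\leftrightarrow W$, and call the nodes *siblings*, if $\{U\}^+$ meets $\{W\}^+$.

Relations among observed nodes refer to this projected graph. We write $\operatorname{An}(\mathbf A)$ for $\mathbf A$ with its ancestors and $\operatorname{Fa}(\mathbf A)$ for $\mathbf A$ with its parents. The *districts* of $\mathbf A$ are the components of its induced subgraph under bidirected edges. For $\mathbf S\subseteq\mathbf A$, the *$\mathbf S$-components* of $\mathbf A$ are the components when directed edges with tail in $\mathbf S$ are also used.

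## 3 Depth Criterion

We first review a standard factorization. We then state the criterion and illustrate it.

### 3.1 Review of the District Factorization

Let $Q[\mathbf A]$ be the integral of $\prod_{V\in\mathbf A^+}f(v\mid \operatorname{pa}(v,\mathcal D))$ over the hidden nodes of $\mathbf A^+$. It is a function of the values of $\operatorname{Fa}(\mathbf A)$.

**Lemma 1** (Tian and Pearl, 2003). *We have $Q[\mathbf O]=f(\mathbf o)$ and $Q[\mathbf O\setminus\mathbf X]=f(\mathbf o\setminus\mathbf x\mid do(\mathbf x))$. For every $\mathbf A\subseteq \mathbf O$:*

1. *If $V\in\mathbf A$ has no child in $\mathbf A$, then $\int Q[\mathbf A]\,dv=Q[\mathbf A\setminus\{V\}]$.*
2. *$Q[\mathbf A]$ is the product of $Q[\mathbf C]$ over the districts $\mathbf C$ of $\mathbf A$.*
3. *Let $V_1,V_2,\dots$ be a topological order of $\mathbf A$ and $\mathbf A_i=\{V_1,\dots,V_i\}$. Each district $\mathbf C$ of $\mathbf A$ satisfies $Q[\mathbf C]=\prod_{V_i\in\mathbf C}Q[\mathbf A_i]/Q[\mathbf A_{i-1}]$.*

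The following sets describe the effect.

- $\mathbf D$ is the set of ancestors of $\mathbf Y\cup\mathbf Z$ in the subgraph induced by $\mathbf O\setminus\mathbf X$.
- $\mathbf K$ is the union of the $(\mathbf D\setminus\mathbf Z)$-components of $\mathbf D$ that meet $\mathbf Y$.
- $\mathbf L$ is the set of ancestors of $\mathbf K\cap\mathbf Z$ in the subgraph induced by $\mathbf K$.
- $\mathbf B'=\mathbf K\setminus(\mathbf Y\cup\mathbf Z)$ and $\mathbf B=\mathbf L\setminus\mathbf Z$.

**Lemma 2** (cf. Tian, 2004). *We have $\theta=\theta_1/\theta_2$, where*
$$\theta_1=\int Q[\mathbf K]\,d\mathbf b',\qquad \theta_2=\int Q[\mathbf L]\,d\mathbf b .$$

**Proof.** By Lemma 1, $f(\mathbf y,\mathbf z\mid do(\mathbf x))$ is the integral of $Q[\mathbf D]$ over $\mathbf D\setminus(\mathbf Y\cup\mathbf Z)$. Factor $Q[\mathbf D]$ over the $(\mathbf D\setminus\mathbf Z)$-components. Each variable of $\mathbf D\setminus\mathbf Z$ occurs only in its own component's factor, so the components that miss $\mathbf Y$ cancel on conditioning. In the remaining denominator, sum out $\mathbf K\setminus\mathbf L$ in reverse topological order. ∎

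### 3.2 Depth Criterion

The next definition is a graded counterpart of the reachable and intrinsic sets of Richardson et al. (2023).

**Definition 3 (Reachability and Rank).** Recursively for $k\ge0$, a *$k$-sequence* starts at $\mathbf O$ and takes steps of two kinds.

- A *sum step* removes a node with no child in the current set.
- A *division step* removes a district of the current set whose rank is less than $k$.

A set is *$k$-reachable* if it occurs in a $k$-sequence. The *rank* of $\mathbf C$ is the least $k$ such that $\mathbf C$ is a district of a $k$-reachable set, and is infinite if there is no such $k$.

Thus the 0-reachable sets are those closed under ancestors, and $\mathbf C$ has rank 0 exactly when it is a district of $\operatorname{An}(\mathbf C)$. A district may earn its rank in a sequence quite different from the one that removes it.

**Definition 4 (Detachable Set).** A nonempty set $\mathbf P\subseteq\mathbf L$ is *$k$-detachable* if there is a $k$-reachable set $\mathbf A$ such that every district of $\mathbf P$ is a district of $\mathbf A$ and
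$$\operatorname{Fa}(\mathbf P)\cap\operatorname{Fa}(\mathbf A\setminus\mathbf P)\cap\mathbf B=\emptyset .$$
No set is $(-1)$-detachable.

**Theorem 5 (Depth Criterion).** *For every $k\ge0$, $\operatorname{depth}(\theta)\le k$ if and only if both of the following hold.*

*(a) $\mathbf K$ has a partition into $k$-reachable sets, each a union of districts of $\mathbf K$.*

*(b) $\mathbf L$ is empty or has a partition into $(k-1)$-detachable sets, each a union of districts of $\mathbf L$.*

*When they hold, an identifying expression of depth at most $k$ can be built from products, integrals and reciprocals alone.*

**Proof Sketch.** The full proof is in Appendix B. Sufficiency follows from Lemma 1.

For necessity, we transfer an arbitrary identifying expression to rings of large prime characteristic $p$, in which $1/E$ is a constant multiple of $E^{p-1}$. An expression of depth $k$ becomes a polynomial of degree $O(p^k)$ in $f$. We show that one of its monomials must turn into $\theta_1\theta_2^{p-1}$ through two moves: summing out a childless variable, and cancelling $p$ symmetric copies of a group of districts.

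A counting argument shows that each increase in rank costs a factor of at least $p/n$ in the number of copies of $f$. So there are too few copies to cancel a district of rank $k$, which gives (a). The $p-1$ copies of $\theta_2$ use up one more factor of $p$, which gives (b). ∎

### 3.3 Examples

**Example 1 (Napkin Graph).** Take $W\to R\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$, and let $\theta=f(y\mid do(x))$. Then $\mathbf K=\{Y\}$ and $\mathbf L=\emptyset$. Dividing by $\{R\}$, summing $W$, and dividing by $\{X\}$ is a 2-sequence.

Any sequence that reaches $\{Y\}$ must remove $X$ by a division step, and the district removed must be $\{X\}$. This set does not have rank 0, because its sibling $W$ is an ancestor. So $\operatorname{depth}(\theta)=2$, and the familiar ratio of two adjustment formulas is optimal.

**Example 2 (Same Recursion, Different Depths).** For $k\ge2$, take
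$$W_j\to X_{j-1},\quad W_j\leftrightarrow X_j\quad(1\le j<k),\qquad W_1\leftrightarrow\cdots\leftrightarrow W_{k-1}\leftrightarrow Y,$$
and $X_j\to Y$ for all $j$. Let $\theta=f(y\mid do(x_0,\dots,x_{k-1}))$. The usual recursion removes $X_0,W_1,X_1,\dots,X_{k-1}$ in $k$ nested rounds. But every $\{X_j\}$ has rank 0, so the depth is 1:
$$\theta=\int\frac{f(\mathbf o)}{f(x_{k-1})\prod_{j=1}^{k-1}f(x_{j-1}\mid w_j)}\,d\mathbf w .$$

Now add the edges $X_{j-1}\to X_j$. The recursion removes the same nodes in the same order. However, making $\{X_j\}$ a district requires summing $W_j$, and this now requires an earlier division by $\{X_{j-1}\}$. So $\{X_j\}$ has rank $j$. Reaching $\{Y\}$ requires a division by $\{X_{k-1}\}$, and the depth is $k$.

## 4 Non-fractional Forms in MPDAGs

We now assume $\mathbf H=\emptyset$. A *non-fractional form* of $\theta$ is an identifying expression that is an integral of a product of marginal and conditional observational densities.

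### 4.1 The Formula

**Theorem 6 (Non-fractional Identification).** *Let $\mathbf H=\emptyset$. The following are equivalent.*

1. *$\theta$ has a non-fractional form.*
2. *$\operatorname{depth}(\theta)\le1$.*
3. *For every $\mathbf B$-component $\mathbf M$ of $\mathbf L$, no node of $\mathbf B_{\mathbf M}=\mathbf B\cap\mathbf M$ has a child in $\operatorname{An}(\mathbf M)\setminus\mathbf M$.*

*If they hold, then with $\mathbf T_{\mathbf M}=\operatorname{Fa}(\mathbf M)\setminus\mathbf B_{\mathbf M}$,*
$$\theta=\int\prod_{\mathbf M}f(\mathbf b_{\mathbf M}\mid\mathbf t_{\mathbf M})\prod_{V\in\mathbf K\setminus\mathbf L}f(v\mid\operatorname{pa}(v,\mathcal D))\,d\mathbf b'. \tag{1}$$
*Otherwise $\operatorname{depth}(\theta)=2$.*

**Proof.** Clearly 1 implies 2.

Assume 2. Theorem 5 partitions $\mathbf L$ into 0-detachable sets. Let $\mathbf P$ be a part and $\mathbf A$ its witness, which is closed under ancestors. If $W\in\mathbf B$ has a child in $\mathbf P$, then $W\in\mathbf A$, and Definition 4 forces $W\in\mathbf P$. So each $\mathbf M$ lies within one part $\mathbf P$.

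Suppose $W\in\mathbf B_{\mathbf M}$ has a child $U\in\operatorname{An}(\mathbf M)\setminus\mathbf M$. Then $U\notin\mathbf L$, since otherwise it would belong to $\mathbf M$. Hence $U\in\mathbf A\setminus\mathbf P$, and $W$ violates Definition 4. This proves 3.

Assume 3. In the factorization of the marginal density of $\operatorname{An}(\mathbf M)$, only the factors of $Q[\mathbf M]$ involve $\mathbf b_{\mathbf M}$. So $Q[\mathbf M]/\int Q[\mathbf M]\,d\mathbf b_{\mathbf M}$ is the conditional density of $\mathbf B_{\mathbf M}$ given the rest of $\operatorname{An}(\mathbf M)$. It depends only on $\operatorname{Fa}(\mathbf M)$, so it equals $f(\mathbf b_{\mathbf M}\mid\mathbf t_{\mathbf M})$. Since $\theta_2=\prod_{\mathbf M}\int Q[\mathbf M]\,d\mathbf b_{\mathbf M}$, Lemma 2 gives Equation (1), and hence 1.

Finally, $\theta_1$ and $\theta_2$ are integrals of products of conditional densities, so the depth never exceeds 2. ∎

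Condition 3 can be checked in polynomial time, and its outcome does not depend on the choice of $\mathcal D$. Equation (1) is valid throughout $[\mathcal G]$ and allows $\mathbf Z$ to be affected by treatment.

### 4.2 Examples

**Example 3 (Removable Fraction).** Take $X_1\to V\to Z$, $V\to X_2\to Y$ and $V\to Y$. Here $\mathbf L=\{V,Z\}$, $\mathbf B=\{V\}$, and condition 3 holds. Although $Z$ is affected by treatment,
$$f(y\mid do(x_1,x_2),z)=\int f(v\mid x_1,z)\,f(y\mid v,x_2)\,dv .$$
Adding $X_2\to Z$ violates condition 3 and raises the depth to 2.

**Example 4 (Unavoidable Fraction).** Example 8 of LaPlante and Perković (2025) has edges from $V_1$ to $X,Z,Y$, edges from $X$ to $Z,Y$, and $Z-Y$. The effect is $f(y\mid do(x),z)$. Choose $\mathcal D$ with $Z\to Y$. Then $\mathbf L=\{V_1,Z\}$, $\mathbf B=\{V_1\}$, and $V_1$ has the child $X\in\operatorname{An}(\mathbf L)\setminus\mathbf L$. So this effect has no non-fractional form, and their formula has optimal depth.

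## 5 Computing the Depth

### 5.1 The Algorithm

By induction, the $i$th division step of any sequence removes a district of rank at most $i-1$. Every set that is $k$-reachable for some $k$ is therefore $n$-reachable. By Theorem 5, a finite depth is at most $n+1$.

**Algorithm 1 (Minimum-Depth Identification).** For $k=0,\dots,n+1$:

1. List the $k$-reachable sets by a search from $\mathbf O$, and assign rank $k$ to any of their districts not yet ranked.
2. Test (a) and (b) by dynamic programming over subsets.
3. If both hold, return Equation (2) of Appendix B.

If no $k$ succeeds, return FAIL.

By Theorem 5, the algorithm returns a formula of least depth whenever any formula exists. With shared subexpressions, it takes time $3^n\operatorname{poly}(|\mathbf V|)$.

### 5.2 Hardness

The recursion in Definition 3 reflects the difficulty of the problem. Unless NP = PSPACE, no criterion for depth has short, efficiently checkable certificates.

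**Theorem 7 (Complexity of Depth).** *Given a DAG with hidden variables, an effect $\theta$, and an integer $k$, deciding whether $\operatorname{depth}(\theta)\le k$ is PSPACE-complete. This holds even for identifiable effects with one treatment, one outcome and $\mathbf Z=\emptyset$.*

**Proof Sketch.** The full proof is in Appendix C. A district has small rank if some sequence isolates it and every district that sequence removes has smaller rank. We use this alternation to simulate a quantified Boolean formula. The nodes of a district record the choices made so far. A district at level $t$ has rank $t$ or $t+1$, and rank $t$ is attainable exactly for winning records. ∎

## 6 Discussion

We have determined how much nested division a conditional causal effect requires. The results are

- an exact criterion at every depth, with an optimal formula (Theorem 5),
- a complete and efficient test for non-fractional forms in fully observed MPDAGs (Theorem 6), and
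- the complexity of the general problem (Theorem 7).

Depth bears on estimation by repeated weighting. Suppose each round forms conditional densities from distributions already constructed, multiplies or divides by them, and integrates. At the population level, a round raises depth by at most one. Any such scheme therefore needs at least $\operatorname{depth}(\theta)$ rounds.

Our lower bounds concern rational expressions that are valid for all state spaces and all positive densities. They do not cover parametric submodels or formulas tailored to fixed cardinalities. We also require the hidden nodes to appear in the MPDAG. The corresponding question for partial ancestral graphs is not settled here.

## Appendix A: Further Definitions

**Weighted Models.** A *weighted model* over a commutative ring has finite state spaces, weights $\mu_V(a)$, and kernels $\kappa_V(a\mid b)$ for $V\in\mathbf V$. Here $b$ ranges over the states of the parents of $V$ in $\mathcal D$, and we require $\sum_a\mu_V(a)\kappa_V(a\mid b)=1$. We evaluate $f$, $Q$ and expressions by using $\kappa_V$ for $f(v\mid\operatorname{pa}(v,\mathcal D))$ and $\mu$-weighted sums for all integrals, including those over hidden nodes.

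**Test Models.** Let $\mathbb F$ be a field of characteristic $p$. Adjoin finitely many commuting indeterminates $\varepsilon_i$ and $t_e$, subject to $t_e^2=0$. Let $J$ be the ideal generated by the $t_e$. A *test model* is a weighted model over such a ring in which $\sum_a\mu_V(a)=1$ for each $V$ and all kernel values lie in $1+J$. Since taking $p$th powers is additive, $u^p=0$ for all $u\in J$.

**Diagrams.** A *diagram* has finitely many *sites* and *factors*, each with a type in $\mathbf V$. There is one *free* site for each node of $\mathbf X\cup\mathbf Y\cup\mathbf Z$, and all other sites are *bound*. A factor of type $V$ contains a *head* site of type $V$ and one *tail* site for each parent of $V$ in $\mathcal D$, of that parent's type. Distinct factors may have identical sites. Bound sites that lie in no factor are discarded.

The value $[\Gamma]$ of a diagram $\Gamma$ in a test model is the product of the kernels of its factors, integrated over the bound sites. An *isomorphism* consists of bijections of sites and of factors that preserve types and incidence and fix the free sites. It is determined by its action on factors. The *pieces* of a diagram are the components of its set of factors, where two factors are linked if they share a bound site.

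**Moves.** We simplify diagrams in two ways.

- **(M1)** If a bound site is the head of a factor and lies in no other factor, delete that factor.
- **(M2)** If $\sigma$ is an automorphism of order $p$, delete all factors moved by $\sigma$.

Each move deletes a factor. A diagram is *reduced* if no move applies.

**Blocks.** A *block* represents one term $f(\mathbf o)$. It has one site and one factor of each type in $\mathbf V$. A *block diagram* is a union of blocks that may share observed sites but share no factors or hidden sites.

**The Target Diagram.** The diagram of $\theta_1$ has one factor for each node of $\mathbf K^+$ and at most one site of each type. Its bound sites are the hidden ones and those with type in $\mathbf B'$. The diagram of $\theta_2$ is defined likewise from $\mathbf L^+$ and $\mathbf B$, with the free sites of $\mathbf Y$ added separately and left unused. Let $\Theta$ be the union of the first diagram and $p-1$ copies of the second, sharing only free sites. Then $[\Theta]=\theta_1\theta_2^{p-1}$.

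## Appendix B: Proofs for Section 3: Depth Criterion

We prove Theorem 5 and then its five supporting results. Three ideas are borrowed. Removing divisions by power series goes back to Strassen (1973). Lemma 10 adapts the triangularity argument for homomorphism counts (Lovász, 2012). Move (M2) is a form of the reduction by prime-order automorphisms used in modular counting (Faben and Jerrum, 2015).

### B.1 Main Result

**Proof of Theorem 5.**

**SUFFICIENCY.** We first show that $Q[\mathbf A]$ has an expression of depth at most $j$ whenever $\mathbf A$ is $j$-reachable. Use induction on $j$, and follow a $j$-sequence from $Q[\mathbf O]=f(\mathbf o)$. A sum step is an integral. A division step multiplies by $1/Q[\mathbf C]$, where $\mathbf C$ is a district of a $(j-1)$-reachable set $\mathbf A'$. By Lemma 1, $1/Q[\mathbf C]$ is a product of ratios of marginals of $Q[\mathbf A']$, so it has depth at most $j$. By averaging out, we may also assume that the free variables have types in $\operatorname{Fa}(\mathbf A)$.

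By (a), $\theta_1$ has an expression of depth at most $k$. If $\mathbf L=\emptyset$, this identifies $\theta$.

Otherwise, let $\mathbf P$ be a part in (b) with witness $\mathbf A$. The districts of $\mathbf P$ have rank at most $k-1$, so $\mathbf A\setminus\mathbf P$ is $k$-reachable. Take expressions $E_{\mathbf P}$ for $Q[\mathbf A]$ and $G_{\mathbf P}$ for $Q[\mathbf A\setminus\mathbf P]$, of depths at most $k-1$ and $k$. In both, replace the free variables with types in $\mathbf B\cap\operatorname{Fa}(\mathbf A\setminus\mathbf P)$ by the same fresh variables.

These types lie outside $\operatorname{Fa}(\mathbf P)$. So $E_{\mathbf P}=Q[\mathbf P]\,G_{\mathbf P}$ still holds, and $G_{\mathbf P}$ no longer involves $\mathbf b$. Hence
$$\theta=\frac{\theta_1\prod_{\mathbf P}G_{\mathbf P}}{\int\prod_{\mathbf P}E_{\mathbf P}\,d\mathbf b}. \tag{2}$$
This has depth at most $k$, and all its denominators are positive. Average out any spare free variables.

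**NECESSITY.** Let an identifying expression have depth at most $k$ and contain $s$ terms $f(\mathbf o)$. Choose a prime $p$ large enough for Lemma 8 and such that
$$p-1>(n+1)sn^k. \tag{3}$$

Lemma 8 writes $[\Theta]$ as a linear combination of block diagrams with at most $sp^k$ blocks each. Reduce each of them in the order described before Lemma 12. By Lemma 9 their values are unchanged. By Lemmas 10 and 11, at least one of them reduces to a diagram isomorphic to $\Theta$. Fix that reduction and identify its result with $\Theta$. Lemma 12 gives
$$N_k\le sn^k,\qquad\text{and}\qquad H_{k-1}\le sn^k\ \text{ if }k\ge1. \tag{4}$$

*Condition (b).* Suppose $\mathbf L\neq\emptyset$. Then $\Theta$ has at least $p-1$ factors of one type, and these come from distinct blocks. By (3), $k\ge1$.

Fix a $\mathbf B$-component $\mathbf M$ of $\mathbf L$. It gives $p-1$ pieces of $\Theta$, one in each copy of $\theta_2$. Discard a piece if it has a $(k-1)$-heavy bound site, or if it has a factor from a block that takes a sum step at a $(k-1)$-heavy site.

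The first rule discards at most $H_{k-1}$ pieces. Each site is summed at most once, and each block meets at most $n$ pieces, so the second rule discards at most $nH_{k-1}$. By (3) and (4), some piece $\Pi$ remains.

The blocks meeting $\Pi$ partition $\mathbf M$ into unions of districts. Let $\mathbf P$ be the part belonging to a block $\beta$. Let $\mathbf A$ be the final state of $\beta$ together with all districts of rank at least $k-1$ that were deleted from $\beta$. By Lemma 12(i), $\mathbf A$ is $(k-1)$-reachable and each district of $\mathbf P$ is a district of $\mathbf A$.

Suppose $W\in\operatorname{Fa}(\mathbf P)\cap\operatorname{Fa}(\mathbf A\setminus\mathbf P)\cap\mathbf B$. The site $w$ of type $W$ in $\beta$ is a bound site of $\Pi$. It also lies in the copy in $\beta$ of some district $\mathbf C$ of $\mathbf A\setminus\mathbf P$. There are two cases.

- If that copy survives the reduction, it belongs to $\Pi$. Then $\mathbf C\subseteq\mathbf P$, a contradiction.
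- If it was deleted, then $\mathbf C$ has rank at least $k-1$. The automorphism used fixed $w$, since $w$ survives. So $w$ is $(k-1)$-heavy, contrary to the choice of $\Pi$.

Thus $\mathbf P$ is $(k-1)$-detachable. Repeating this for every $\mathbf M$ proves (b). In particular, all districts of $\mathbf L$ have rank less than $k$.

*Condition (a).* Deleting a district of rank at least $k$ requires $p$ blocks that are $k$-active. By (3) and (4), this never happens. So the states of each block form a $k$-sequence.

From each final state, remove the districts whose copies lie in a copy of $\theta_2$. They are districts of $\mathbf L$, so these removals are permitted division steps. The remaining districts, over all blocks, are exactly the districts of $\mathbf K$, each occurring once. The nonempty remaining sets therefore form the partition in (a). ∎

### B.2 Supporting Results

**Lemma 8 (Expansion).** *Let $F$ identify $\theta$, have depth at most $k$, and contain $s$ terms $f(\mathbf o)$. For every sufficiently large prime $p$, there are a field $\mathbb F$ of characteristic $p$, constants $c_i\in\mathbb F$, and finitely many block diagrams $\Delta_i$, each with at most $sp^k$ blocks, such that $[\Theta]=\sum_ic_i[\Delta_i]$ in every test model over $\mathbb F$.*

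**Proof.** For a subexpression $E$, let $c(E)$ be its value in the model in which every variable has one state. This is nonzero when $E$ is a denominator. Let $\Lambda\subseteq\mathbb R$ be the ring generated by the constants of $F$ and the numbers $1/c(E)$ for its denominators.

*Step 1: A rational identity.* Fix state spaces. Take parameters $\mu_V(a)$ and $g_V(a\mid b)$, put $m_V=\sum_a\mu_V(a)$, and define
$$\kappa_V(a\mid b)=\frac1{m_V}\Big(1+g_V(a\mid b)-\frac1{m_V}\sum_{a'}\mu_V(a')\,g_V(a'\mid b)\Big).$$
This is a weighted model.

Suppose the weights are positive integers and all $|g_V|<1/2$. Replacing each state $a$ by $\mu_V(a)$ indistinguishable copies gives an ordinary model in which all expressions have the same values. So $F=\theta_1/\theta_2$ at these parameter values. A polynomial that vanishes at all of them is zero. Hence $F=\theta_1/\theta_2$ as rational functions of $(\mu,g)$.

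*Step 2: A power series identity.* Restrict to $m_V=1$ for all $V$, eliminating one weight per node. At $g=0$, every subexpression $E$ equals $c(E)$ and $\theta_2=1$, so no denominator vanishes. By induction, $E$ has an expansion in $\Lambda[\mu][[g]]$ with constant term $c(E)$. The identity $F=\theta_1/\theta_2$ holds in this ring.

*Step 3: Characteristic $p$.* The ring $\Lambda$ is finitely generated and does not depend on the state spaces. By the Nullstellensatz, it has a homomorphism to a number field. The image lies in the ring of integers with one nonzero integer inverted. So for every sufficiently large $p$ there is a homomorphism from $\Lambda$ to a field $\mathbb F$ of characteristic $p$.

Given a test model over $\mathbb F$, substitute its weights for $\mu$ and $\kappa-1$ for $g$. This is legitimate because $J$ is nilpotent, and it reproduces the kernels of the test model. Thus $F=\theta_1/\theta_2$ in the test model, and each subexpression $E$ takes values in $c(E)+J$. Consequently
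$$1/E=c(E)^{-p}E^{p-1}$$
for each denominator. Likewise $\theta_1/\theta_2=\theta_1\theta_2^{p-1}=[\Theta]$.

Replace every reciprocal in $F$ in this way. Then rename bound variables apart and multiply out. Each monomial is a block diagram. Each original term $f(\mathbf o)$ lies under at most $k$ reciprocals, so it contributes at most $p^k$ blocks to a monomial. The expansion does not depend on the test model. ∎

**Lemma 9 (Moves).** *Moves (M1) and (M2) preserve the value of a diagram in every test model.*

**Proof.** For (M1), this is the normalization of the kernel.

For (M2), $\sigma$ permutes the assignments of states to bound sites and preserves the weighted summand. Orbits of size $p$ contribute zero, so only assignments fixed by $\sigma$ matter. Under such an assignment, each orbit of $p$ factors contributes $\kappa^p=1$. A fixed factor contains only fixed sites. Each orbit of $p$ sites therefore contributes $\sum_a\mu(a)^p=1$. What remains is the value of the diagram of fixed factors. ∎

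**Lemma 10 (Independence).** *Pairwise non-isomorphic reduced diagrams are linearly independent over $\mathbb F$, as functions of the test model and the states of the free sites.*

**Proof.** Suppose a nonempty linear relation has all coefficients nonzero. Among its diagrams with the most factors, choose $\Gamma$ with the fewest bound sites, say $r$.

We build a test model from $\Gamma$. The states of $V$ are the sites of $\Gamma$ of type $V$ and one extra state. Site $i$ has weight $\varepsilon_i$, where $\varepsilon_i$ is an indeterminate if $i$ is bound and is zero if $i$ is free. The extra state has the remaining weight. Put
$$\kappa_V(a\mid b)=1+\sum_{e}t_e\big(\mathbb 1\{a=\operatorname{head}(e)\}-\varepsilon_{\operatorname{head}(e)}\big)\,\mathbb 1\{b=\operatorname{tails}(e)\},$$
where $e$ ranges over the factors of $\Gamma$ of type $V$. Assign each free site to itself.

For a diagram $\Gamma'$ in the relation, consider the coefficient of $\prod_et_e$ in $[\Gamma']$. It is zero if $\Gamma'$ has fewer factors than $\Gamma$. Otherwise, it is a sum over type-preserving bijections $\varphi$ from the factors of $\Gamma'$ to those of $\Gamma$. Under $\varphi$, each occurrence of a site $w$ in a factor $e'$ *names* the site in the same position of $\varphi(e')$. The contribution of $\varphi$ is a product of one term for each site $w$ of $\Gamma'$.

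If $w$ is free, its term is $\mathbb 1\{\text{all occurrences name }w\}$ plus terms of positive degree in $\varepsilon$.

If $w$ is bound, its term is a weighted sum of products of indicators, with $\varepsilon_i$ subtracted at each head occurrence naming $i$. Expand this product.

- Choosing only indicators gives $\varepsilon_i$ if all occurrences name the same site $i$, and zero otherwise.
- Choosing both an indicator and a subtracted weight gives degree at least two.
- Choosing only subtracted weights requires all occurrences to be heads. There are then at least two, since $\Gamma'$ is reduced. So the degree is again at least two.

Now $\Gamma'$ has at least $r$ bound sites. Thus $\varphi$ contributes to the monomial $\prod_{i\text{ bound}}\varepsilon_i$ exactly when it is an isomorphism, in which case it contributes 1.

The coefficient of $\prod_et_e\prod_{i\text{ bound}}\varepsilon_i$ in the relation is therefore a nonzero multiple of $|\operatorname{Aut}\Gamma|$. By Cauchy's theorem, $p$ does not divide $|\operatorname{Aut}\Gamma|$, because $\Gamma$ is reduced. This is a contradiction. ∎

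**Lemma 11 (Target).** *The diagram $\Theta$ is reduced.*

**Proof.** Every node of $\mathbf B'$ has a child in $\mathbf D$, which necessarily lies in $\mathbf K$. Every node of $\mathbf B$ has a child in $\mathbf L$. Every hidden node of $\mathbf K^+$ or $\mathbf L^+$ has a child in $\mathcal D$ within the same set. So every bound site is a tail, and (M1) does not apply.

Every piece of $\theta_1$ contains a free site with type in $\mathbf Y$. Otherwise, the corresponding $\mathbf B'$-component of $\mathbf K$ would have no node or parent in $\mathbf Y$. It would then be a $(\mathbf D\setminus\mathbf Z)$-component of $\mathbf D$ that misses $\mathbf Y$, contrary to the definition of $\mathbf K$. No piece of $\theta_2$ contains such a free site, since $\operatorname{Fa}(\mathbf L)\cap\mathbf Y\subseteq\mathbf B$.

The diagrams of $\theta_1$ and $\theta_2$ each have at most one factor of each type. So an automorphism of $\Theta$ can only permute the $p-1$ copies of each piece of $\theta_2$. The automorphism group has order a power of $(p-1)!$, and (M2) does not apply. ∎

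**Following a Reduction.** Reduce a block diagram, always giving priority to (M1) at hidden sites. Whenever no such move is available, call the set $\mathbf A$ of types of a block's remaining observed factors its *state*. We claim that the block's remaining factors then have types exactly $\mathbf A^+$.

This holds initially with $\mathbf A=\mathbf O$, because repeatedly deleting childless hidden nodes leaves $\mathbf O^+$. When it holds, the components of the block's factors under sharing hidden sites are the sets $\mathbf C^+$, for the districts $\mathbf C$ of $\mathbf A$. Call such a component a *copy* of $\mathbf C$. Its observed sites have types $\operatorname{Fa}(\mathbf C)$. Consider the next move.

- Suppose (M1) is applied at an observed site of type $V$, deleting a factor of a block with state $\mathbf A$. Then $V$ has no child in $\mathbf A$. After the ensuing moves at hidden sites, the factors of $(\mathbf A\setminus\{V\})^+$ remain. We say that the block takes a *sum step at* this site.
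- Suppose (M2) is applied with $\sigma$. A block has at most one factor of each type, so the orbit of a moved factor lies in $p$ distinct blocks. Hidden sites are private to blocks, and $\sigma$ preserves types and the sharing of hidden sites. So $\sigma$ maps the whole copy containing that factor onto a copy of the same district. Thus (M2) deletes whole districts from states, in orbits of $p$ copies lying in distinct blocks.

This proves the claim.

Call a block *$j$-active* if one of its states has a district of rank at least $j$. Call an observed site *$j$-heavy* if some application of (M2) fixes it and deletes a copy, containing it, of a district of rank at least $j$. Let $N_j$ count the $j$-active blocks and $H_j$ the $j$-heavy sites.

**Lemma 12 (Counting).** *Let $j\ge0$.*

*(i) Suppose a block takes no sum step at a $j$-heavy site. Let $\mathbf A$ be any of its states, and let $\mathbf R$ be the union of the districts of rank at least $j$ deleted from it so far. Then $\mathbf A\cup\mathbf R$ is $j$-reachable. Its districts are those of $\mathbf A$ and those deleted districts.*

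*(ii) $N_{j+1}\le H_j\le nN_j/p$.*

**Proof.** (i) A deleted district has no bidirected edge to the rest of the state from which it was deleted. This proves the statement about districts.

Now repeat the block's history, omitting the deletions of districts of rank at least $j$. The other deletions remain permitted division steps. Consider a sum step at a site $w$ of type $W$. If $W$ had a child in a retained district, then $w$ would lie in the copy of that district when it was deleted. The automorphism used would fix $w$, since $w$ survived that move. So $w$ would be $j$-heavy, contrary to assumption. Hence every sum step remains permitted.

(ii) By (i), all districts in the states of such a block have rank at most $j$. So every $(j+1)$-active block takes a sum step at a $j$-heavy site. A site is summed at most once in the whole reduction, which gives $N_{j+1}\le H_j$.

A $j$-heavy site is fixed by the automorphism that witnesses this. It therefore lies in all $p$ copies of the relevant orbit, and so in $p$ distinct $j$-active blocks. Each block has $n$ observed sites. Counting incidences gives $pH_j\le nN_j$. ∎

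## Appendix C: Proofs for Section 5: Computing the Depth

### C.1 Main Result

**Proof of Theorem 7.** For membership, we may assume $k\le n+1$. Guess the partitions and sequences in Theorem 5, and check each required rank bound recursively. The recursion has $O(n)$ levels and uses polynomial space at each. By Savitch's theorem, the problem is in PSPACE.

**The game.** Take disjoint nonempty sets $S_{m-1},\dots,S_1$, each owned by Prover or Refuter, and a list of conflicting pairs of their elements. In decreasing order of $t$, the owner of $S_t$ picks one element. Prover wins if no two picks conflict.

Deciding the winner is PSPACE-hard. Given a quantified Boolean formula in conjunctive normal form, use one two-element set per variable, in quantifier order and owned according to the quantifier. Then give Prover one set per clause, consisting of its literal occurrences. Each occurrence conflicts with the truth value that falsifies it.

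Add singletons $S_m=\{X\}$ and $S_0=\{X_0\}$, owned by Prover and free of conflicts. Call the elements of $S_t$ the *cores of level $t$*. For $t\ge1$, a *move at level $t$* is any singleton in $S_{t-1}$ if Prover owns that set, and is all of $S_{t-1}$ otherwise.

A set $T$ of cores is *0-winning* if it has no conflict. It is *$t$-winning* if, for some move $M$ at level $t$, the set $T\cup\{U'\}$ is $(t-1)$-winning for every $U'\in M$. Subsets of winning sets are winning. Prover wins the game exactly when $\{X\}$ is $m$-winning.

**The graph.** Its nodes are the cores, an outcome $Y$, and the nodes introduced below.

1. Each core of level $t-1$ is a parent of each core of level $t$, and $X\to Y$.
2. For each core $U$ and each core $W$ of higher level, add a *memory node* $I(U,W)\leftrightarrow U$. Put $I(W,W)=W$. Add $I(U,W)\to I(U',W)$ whenever $U'$ is one level above $U$ and $I(U',W)$ is defined.
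3. Give each core $U$ of level $t\ge1$ a bidirected *path* $U\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_r$, with one new node for each move at level $t$. The children of $A_j$ are the cores in its move.
4. For each conflict $\{W,W'\}$, taken in either fixed order, add new nodes $E,R$ with $E\leftrightarrow I(X_0,W)$ and $E\to R\to I(X_0,W')$.
5. Call $Y$, all nodes $E$, and the last node of each path *hub nodes*. Make every two hub nodes siblings.

This acyclic graph has polynomial size. It is the projection of a DAG with one hidden parent per bidirected edge. For $\theta=f(y\mid do(x))$ we have $\mathbf K=\{Y\}$ and $\mathbf L=\emptyset$. By Theorem 5, $\operatorname{depth}(\theta)\le k$ exactly when $\{Y\}$ is $k$-reachable.

A *cell* of a core $U$ consists of $U$, some of its memory nodes, and, at positive levels, a segment $A_1,\dots,A_{j-1}$ of its path with $1\le j\le r$. Its *record* is the set of $W$ such that $I(U,W)$ lies in the cell, including $U$ itself. Any district that contains $U$ and no hub node is a cell of $U$.

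**Correctness.** Suppose $\{Y\}$ is $(m+1)$-reachable. Since $X$ has the child $Y$, it is removed by a division step. The district removed contains no hub node, as it would otherwise contain $Y$. So it is a cell of $X$ with rank at most $m$. By Lemma 13, Prover wins.

Conversely, suppose Prover wins. Divide by each $\{R\}$, which has rank 0, and sum each $E$. For $t=0,\dots,m-1$ in turn, sum the path nodes of the cores of level $t$ and divide by their cells. These cells have rank at most $m$, by Lemma 13. The same lemma provides a cell of $X$ with rank $m$. Sum the path nodes of $X$ outside that cell and divide by it. Only $Y$ remains, so $\{Y\}$ is $(m+1)$-reachable.

Thus Prover wins exactly when $\operatorname{depth}(\theta)\le m+1$. Whoever wins, the same steps with any cell of $X$ form an $(m+2)$-sequence, so the effect is always identifiable. ∎

### C.2 Supporting Result

**Lemma 13 (Ranks of Cells).** *Let $\mathbf C$ be a cell of a core $U$ of level $t$, with record $T$. Its rank is $t$ or $t+1$. If its rank is $t$, then $T$ is $t$-winning. Conversely, if $T$ is $t$-winning, then some cell of $U$ with record $T$ has rank $t$.*

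**Proof.** We use the following *preparation* for $\mathbf C$. Sum $Y$ and, from the top level down, all cores and memory nodes outside $\operatorname{An}(\mathbf C)$. Then divide by each $\{R\}$ and sum each $E$. This is a 1-sequence. We now use induction on $t$.

**BASE CASE.** If $t=0$, the preparation makes $\mathbf C$ a district, so its rank is at most 1. A node outside $\mathbf C$ is both an ancestor of $\mathbf C$ and a sibling of one of its members exactly when it is the node $E$ of a conflict contained in $T$. So $\mathbf C$ has rank 0 exactly when $T$ has no conflict.

**LOWER BOUND.** Let $t\ge1$, and take a $k$-sequence that makes $\mathbf C$ a district. It removes some node of the path of $U$. The first such node lies in the district of $U$ when it is removed, so it is summed. Every core $U'$ in its move was therefore removed earlier. Since $U'\to U$, that removal was a division step, say by $\mathbf C'$.

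At that time the whole path of $U$ was present, so all remaining hub nodes lay in the district of $U$. Hence $\mathbf C'$ is a cell of $U'$.

For $W\in T$, the node $I(U',W)$ has the child $I(U,W)\in\mathbf C$ and so cannot be summed. As a sibling of $U'$, it cannot be removed by an earlier division either. So the record of $\mathbf C'$ contains $T\cup\{U'\}$.

By induction, $k>\operatorname{rank}(\mathbf C')\ge t-1$. If $k=t$, each such $\mathbf C'$ has rank $t-1$. Then each $T\cup\{U'\}$ is $(t-1)$-winning, and $T$ is $t$-winning.

**UPPER BOUND.** Let $t\ge1$, and let $A_j$ be the first path node of $U$ outside $\mathbf C$. Apply the preparation. The remaining memory nodes of $U$ are those in $\mathbf C$. For each core $U'$ of level $t-1$, they are the nodes $I(U',W)$ with $W\in T$.

For $i=0,\dots,t-2$ in turn, sum the path nodes of the cores of level $i$ and divide by their cells. By induction, these cells have rank at most $t-1$.

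All path nodes at level $t-1$ are now childless. For each $U'$ in the move of $A_j$, sum any one of its path nodes, if it has a path, and divide by the resulting cell. That cell has record $T\cup\{U'\}$ and rank at most $t$. Finally, sum $A_j$. Now $\mathbf C$ is a district, so its rank is at most $t+1$.

If $T$ is $t$-winning, choose the cell so that $A_j$ corresponds to a winning move. By induction, the path nodes summed at level $t-1$ can then be chosen so that the resulting cells have rank $t-1$. The sequence is then a $t$-sequence. ∎
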